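# Output commitment and the size of typical tree filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Shell introduced string single-output filters, in which all tracings of a string agree on the output. They exhibited a tree-shaped filter whose deterministic, string single-output and unrestricted minimizers have 23, 22 and 21 states. We ask what these three sizes are for a tree that nobody has designed.

Fix $b\ge2$ observations and a family $\mathcal A$ of sets of permitted outputs, with no output common to all the sets. Label the vertices of the complete $b$-ary tree with $N$ leaves by members of $\mathcal A$. If $b\ge|\mathcal A|$, then for almost all labellings the three sizes are $N$, $N^{\alpha(h)}$ and $N^{\alpha(h^*)}$, up to polylogarithmic factors. Here $\alpha(t)=\log(bt)/\log(b^2t)$, while $h$ and $h^*$ are the integral and fractional hitting numbers of $\mathcal A$. For every $b\ge2$, commitment raises the worst-case size over these trees by a power of $N$ if and only if $h>h^*$.

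## 1 Introduction

For finite automata, the value of nondeterminism on an ordinary finite language is well understood. Choose a set of binary strings of length at most $n$ at random, and put $N=2^n$. With high probability its smallest deterministic automaton has $\Theta(N/\log N)$ states and its smallest nondeterministic automaton has $\Theta(\sqrt N)$ states. These are also the worst-case orders (Shallit and Breitbart [8], Gruber and Holzer [1]).

Combinatorial filters [9] are the transition systems that robots use to encode estimators and feedback plans. A filter produces an output after every observation, and its specification may permit several outputs [10]. Deterministic minimization is NP-hard [6], and nondeterminism can save a superpolynomial number of states [11]. Zhang and Shell [12] pointed out that a robot cannot retract an action, and so proposed that all tracings of a string should commit to the same output. They separated this class from its two neighbours with a carefully built tree, by one state on each side.

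These separations concern filters constructed for the purpose. The present paper asks how much each class compresses a *typical* tree, that is, a table listing the permitted outputs after every history of bounded length. For two observations, the following sizes hold for almost all tables, the last two columns up to polylogarithmic factors.

| Permitted at each vertex | Deterministic | String single-output | Unrestricted |
|---|---|---|---|
| one colour out of two | $N/\log N$ | $N^{2/3}$ | $N^{2/3}$ |
| two colours out of three | $N/\log N$ | $N^{2/3}$ | $N^{\log3/\log6}=N^{0.613\ldots}$ |

The first row shows that filters do not obey the square-root law of automata. In the second, the three classes are polynomially separated on almost every input. Both rows are cases of Theorem 1, which explains the second gap as the integrality gap of a hitting-set problem.

Several ingredients are borrowed. Joining a tree of prefixes to a stock of suffixes, and the deterministic bounds, follow the treatment of automata in [1,8]. Covering a product at its fractional rate goes back to McEliece and Posner [4] (see also Lovász [3]). Cutting a machine at a fixed time is standard in communication complexity [2]. The contrast between the two nondeterministic classes resembles that between block and causal source codes [5].

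The main new work is in the lower bounds. Counting machines, which suffices for automata, gives only $\sqrt N$ and does not distinguish the two nondeterministic classes. We instead extract a codebook from an arbitrary filter, and prove an inequality (Lemma 4) in which commitment forces a set of weights to be integral.

Section 3 introduces codebooks through an example. Section 4 determines the typical sizes, and Section 5 treats the worst case for alphabets of any fixed size $b\ge2$.

## 2 Basic definitions

The first three definitions are those of [6,7,12].

**Definition 1 (filter).** A *filter* $F$ consists of a finite set of states, a set of initial states, transitions labelled by observations from a finite set $Y$, and a nonempty set of outputs (colours) from a finite set $C$ at each state.

A *tracing* of a string $s$ is a path whose labels spell $s$. The string *reaches* the last state of each tracing that begins at an initial state. The language $\mathcal L(F)$ consists of the strings that reach some state, and $\mathcal C(F,s)$ is the union of the outputs of the states that $s$ reaches. A filter is *tracing-deterministic* if it has one initial state and each state has at most one successor under each observation.

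**Definition 2 (output simulating).** $F$ *output simulates* $T$ if $\mathcal L(T)\subseteq\mathcal L(F)$ and $\mathcal C(F,s)\subseteq\mathcal C(T,s)$ for all $s\in\mathcal L(T)$.

**Definition 3 (string single-output).** $F$ is *string single-output* if $|\mathcal C(F,s)|=1$ for all $s\in\mathcal L(F)$.

Write $\mathrm{df}(T)$, $\mathrm{sso}(T)$ and $\mathrm{smo}(T)$ for the fewest states in an output simulator of $T$ that is, respectively, tracing-deterministic, string single-output, or unrestricted. Simulators may have cycles and may process strings outside $\mathcal L(T)$.

Throughout, $b=|Y|\ge2$ and $k=|C|$. We fix a nonempty family $\mathcal A$ of nonempty subsets of $C$, called *menus*. We assume that **no colour belongs to every menu**, since otherwise one state always suffices.

**Definition 4 (tree filter).** An *$\mathcal A$-tree of depth $n$* has the strings in $Y^{\le n}$ as its states, the empty string as its initial state, and a $y$-transition from $s$ to $sy$ whenever $|s|<n$. The output set at $s$ is some menu $A_s\in\mathcal A$. The tree has $N=b^n$ leaves.

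Any filter whose strings have length at most $n$, and whose sets $\mathcal C(F,s)$ are menus, can be unrolled and completed to such a tree. Our upper bounds apply to those filters too, with $N=b^n$.

> **Problem: Typical minimizer size**
>
> *Given:* $b$ and $\mathcal A$.
>
> *Determine:* the growth of $\mathrm{df}(T)$, $\mathrm{sso}(T)$ and $\mathrm{smo}(T)$, for almost all $\mathcal A$-trees $T$ and in the worst case.

For a distribution $\mu$ on $\mathcal A$, a *$\mu$-random* tree has menus drawn independently from $\mu$. "Almost all" refers to uniform $\mu$, and "with high probability" means with probability tending to one as $n\to\infty$. Implicit constants may depend on $b,C,\mathcal A,\mu$. We write $f\approx g$ if $f=\Omega(g/n^2)$ and $f=O(n^2g)$.

For weights $w:C\to\mathbb R_{\ge0}$, put $w(A)=\sum_{x\in A}w(x)$ and $|w|=w(C)$. We identify a set of colours with its indicator function.

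**Definition 5 (hitting numbers).** The *fractional hitting number* $h^*$ is the least $|w|$ such that $w(A)\ge1$ for every menu $A$. The *hitting number* $h$ is the same minimum taken over sets of colours.

Our assumption on $\mathcal A$ gives $1<h^*\le h$.

## 3 An example leading to the key quantities

### 3.1 Two ways to guess the future

A filter can forget its history by guessing the remaining observations and remembering only the colours it must output along them. Wrong guesses crash later. The cost depends on how many colour sequences must be kept in stock.

Take $Y=\{0,1\}$ and let the menus be the three pairs from {red, green, blue}. We call this family the *triangle*. It has $h=2$ and $h^*=3/2$. To serve two consecutive steps, one can stock the four sequences made from red and green. But three sequences suffice: any two menus intersect, so one can output the same colour twice.

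The smaller stock breaks commitment. Suppose a vertex permits {red, green}, its 0-child permits {red, blue}, and its 1-child permits {green, blue}. The tracing that guesses 0 must output red at the parent, and the tracing that guesses 1 must output green there.

To make this general, split the depth as $n=j+d$ and call each $u\in Y^j$ a *row*. A *$d$-labelling* $\lambda$ assigns a menu to every nonempty string of length at most $d$. Row $u$ has the labelling $\lambda_u(s)=A_{us}$.

**Definition 6 (codebook).** A *tail* is a word $(y_1,x_1)\cdots(y_d,x_d)\in(Y\times C)^d$. It *spells* $y_1\cdots y_d$, and it *fits* $\lambda$ if $x_i\in\lambda(y_1\cdots y_i)$ for all $i$. A *codebook* $K$ is a set of tails.

1. $K$ *covers* $\lambda$ if every string in $Y^d$ is spelled by a tail in $K$ that fits $\lambda$.
2. $K$ *commits to* $\lambda$ if there is a single choice of colours $\chi(s)\in\lambda(s)$ such that, for all $y_1\cdots y_d\in Y^d$,
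$$(y_1,\chi(y_1))\,(y_2,\chi(y_1y_2))\cdots(y_d,\chi(y_1\cdots y_d))\in K.$$

We say that $K$ covers, or commits to, a row $u$ if it does so for $\lambda_u$.

### 3.2 From codebooks to filters

Let $\sigma(K)\le d|K|$ be the number of distinct nonempty suffixes of tails in $K$.

**Lemma 1.** Let $d\ge1$. If $K$ covers every row of $T$, then $\mathrm{smo}(T)\le2b^j+\sigma(K)$. If $K$ commits to every row, the same bound holds for $\mathrm{sso}(T)$.

*Proof.* Keep the at most $2b^j$ vertices of depth at most $j$, with their transitions, and give each one colour from its menu. Add a state for each suffix $(y_i,x_i)\cdots(y_d,x_d)$ and colour it $x_i$. If $i<d$, give it a $y_{i+1}$-transition to the suffix obtained by dropping its first pair. For each row $u$ and each $s=y_1\cdots y_d$, select a tail in $K$ that spells $s$ and fits $\lambda_u$, and add a $y_1$-transition from $u$ to that tail. Discard unreachable states.

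The language is exactly $Y^{\le n}$. For $i\ge1$, the colours reached by $uy_1\cdots y_i$ are the $i$th colours of those tails selected for $u$ whose observations begin with $y_1\cdots y_i$. All of them are permitted. If $K$ commits to $u$, select the tails given by $\chi$. Then all these colours equal $\chi(y_1\cdots y_i)$. ∎

A codebook of about $(bt)^d$ tails should be balanced against the $b^j$ rows. For $t\ge1$, define the strictly increasing function
$$\alpha(t)=\frac{\log(bt)}{\log(b^2t)}=1-\frac{\log b}{\log(b^2t)}.$$
The *split balanced for $t$* has $d=\lfloor n\log b/\log(b^2t)\rfloor$ and $j=n-d$. It satisfies
$$\frac{N^{\alpha(t)}}{bt}<(bt)^d\le N^{\alpha(t)}\le b^j<bN^{\alpha(t)}.\tag{1}$$

### 3.3 Hitting the menus of all $b$ children

Missing a menu is costly because a codebook must succeed at all $b$ children of a vertex. The next definition accounts for this.

**Definition 7.** For a distribution $\mu$ on $\mathcal A$, put $\operatorname{hit}_\mu(w)=\mathbb E_{A\sim\mu}\min\{1,w(A)\}$, and
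$$t(\mu)=\min_{H\subseteq C}\frac{|H|}{\operatorname{hit}_\mu(H)^b},\qquad t^*(\mu)=\inf_{w\ge0}\frac{|w|}{\operatorname{hit}_\mu(w)^b},$$
where only nonzero denominators are considered. Also put $\pi(\mu)=\max_{x\in C}\Pr_{A\sim\mu}[x\in A]$.

Since $\operatorname{hit}_\mu(w)\le\min\{1,\pi(\mu)|w|\}$, we have $t^*(\mu)\ge1/\pi(\mu)$. Trying a single colour, or an optimal hitting set of either kind, gives upper bounds. Altogether,
$$1/\pi(\mu)\le t^*(\mu)\le t(\mu)\le\pi(\mu)^{-b},\qquad t^*(\mu)\le h^*,\qquad t(\mu)\le h.\tag{2}$$
Linear programming duality provides a distribution $\mu^*$ with $\pi(\mu^*)=1/h^*$. By (2), $t^*(\mu^*)=h^*$.

**Lemma 2.** Let $\mu$ be uniform. Then $t(\mu)=h$ and $t^*(\mu)=h^*$ in each of these cases:

1. $b\ge|\mathcal A|$;
2. $\mathcal A$ consists of the $k$ singletons;
3. $\mathcal A$ is the triangle.

*Proof.* By (2), only the lower bounds need proof.

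In case 1, let $\Delta=\sum_{A\in\mathcal A}\max\{0,1-w(A)\}$. Then $\operatorname{hit}_\mu(w)^b=(1-\Delta/|\mathcal A|)^b\le e^{-\Delta}$. If $|w|\ge1$, it follows that
$$|w|/\operatorname{hit}_\mu(w)^b\ge|w|e^\Delta\ge|w|+\Delta.$$
Adding each menu's deficit to one of its colours makes $w$ a fractional hitting set, so $|w|+\Delta\ge h^*$. When $w$ is a set, $\Delta$ counts the menus it misses, so $|w|+\Delta\ge h$. If $0<|w|<1$, replacing $w$ by $w/|w|$ divides $\operatorname{hit}_\mu(w)$ by $|w|$. This decreases the ratio, so the same lower bound holds.

In case 2, $1/\pi(\mu)=k=h^*=h$, and (2) suffices. In case 3, $1/\pi(\mu)=3/2=h^*$. A single colour has ratio $(3/2)^b>2$, and every larger set has ratio at least $2$. ∎

## 4 Sizes of the three minimizers

### 4.1 Upper bounds for every tree

**Lemma 3.** Every $\mathcal A$-tree satisfies
$$\mathrm{df}(T)=O(N/n),\qquad\mathrm{sso}(T)=O(N^{\alpha(h)}),\qquad\mathrm{smo}(T)=O(nN^{\alpha(h^*)}).$$

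*Proof.* For the first bound, choose one colour per vertex. Let $\ell$ be the largest integer with $k^{2b^\ell}\le\sqrt N$, so that $b^\ell=\Theta(n)$. Merge vertices that root identical coloured subtrees of height at most $\ell$. At most $b^{n-\ell}+(\ell+1)\sqrt N$ states remain.

For the second, use the split balanced for $h$ and a hitting set $H$ of size $h$. The codebook $K=(Y\times H)^d$ commits to every labelling, and $\sigma(K)\le2(bh)^d$. Apply Lemma 1 and (1).

For the third, use the split balanced for $h^*$ and an optimal fractional hitting set $w$. Draw $M=\lceil(h^*)^d(1+\ln N)\rceil$ sequences in $C^d$, with all entries independent and distributed as $w/h^*$. A sequence fits a given path below a given row with probability at least $(h^*)^{-d}$. The probability that one of the $N$ paths has no fitting sequence is thus at most $Ne^{-1-\ln N}<1$. Fix a successful draw, and let $K$ contain all tails with these colour sequences. Then $K$ covers every row and $\sigma(K)\le2b^dM$. Apply Lemma 1 and (1) again. ∎

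### 4.2 Lower bounds for nondeterministic filters

We first show that a small codebook rarely serves a random row.

**Lemma 4.** Let $\lambda$ be a $d$-labelling with menus drawn independently from $\mu$. For every codebook $K$,
$$\Pr[K\text{ covers }\lambda]\le\frac{|K|}{(b\,t^*(\mu))^d},\qquad\Pr[K\text{ commits to }\lambda]\le\frac{|K|}{(b\,t(\mu))^d}.$$

*Proof.* Use induction on $d$. For $d=0$, either event holds precisely when $K$ contains the empty tail, and the bounds are immediate.

Let $d\ge1$. Write $\theta=t^*(\mu)$ for the first statement and $\theta=t(\mu)$ for the second. Define
$$K_{y,x}=\{z:(y,x)z\in K\},\qquad w_y(x)=\frac{|K_{y,x}|}{(b\theta)^{d-1}},$$
and let $\lambda^y$ be the $(d-1)$-labelling $s\mapsto\lambda(ys)$. In each case the event in question is an intersection of $b$ events $E_y$, where $E_y$ depends only on $\lambda(y)$ and $\lambda^y$. These events are independent. We claim that
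$$\Pr[E_y]\le(|w_y|/\theta)^{1/b}.\tag{3}$$

For covering, $E_y$ says that $\bigcup_{x\in\lambda(y)}K_{y,x}$ covers $\lambda^y$. Given $\lambda(y)=A$, induction bounds its probability by $\min\{1,w_y(A)\}$. Thus $\Pr[E_y]\le\operatorname{hit}_\mu(w_y)$, and (3) follows from the definition of $t^*(\mu)$.

For commitment, the colour at $y$ must be the same on all paths through $y$. So $E_y$ says that $\lambda(y)$ meets the random set
$$H_y=\{x:K_{y,x}\text{ commits to }\lambda^y\}.$$
This set is independent of $\lambda(y)$, and $\mathbb E|H_y|\le|w_y|$ by induction. The definition of $t(\mu)$ and Jensen's inequality give
$$\Pr[E_y]=\mathbb E\operatorname{hit}_\mu(H_y)\le\mathbb E\big[(|H_y|/\theta)^{1/b}\big]\le(|w_y|/\theta)^{1/b}.$$

With (3) established, the inequality of arithmetic and geometric means yields
$$\prod_y\Pr[E_y]\le\frac1b\sum_y\frac{|w_y|}{\theta}=\frac{|K|}{(b\theta)^d}.\qquad∎$$

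A general filter need not look like the one in Lemma 1, since a state might keep many futures open. The next two lemmas show that, on a random tree, a state used by many rows cannot do so.

Say that a set $U$ of rows *shares* $s\in Y^{\le d}$ if $\bigcap_{u\in U}A_{us'}\ne\emptyset$ for every nonempty prefix $s'$ of $s$.

**Lemma 5.** Suppose $\pi(\mu)<1$. There is a positive integer $a$ such that, for any fixed split, the following holds in a $\mu$-random tree with probability at least $1-1/N$: every set of $a$ rows shares fewer than $(a+1)n$ nonempty strings.

*Proof.* Choose $a$ with $k\,\pi(\mu)^a\le4^{-b}/b$, and put $\ell=(a+1)n$. The strings shared by $U$ are prefix-closed. So if $U$ shares at least $\ell$ nonempty strings, it shares a prefix-closed set with exactly $\ell$ nonempty members.

Such a set is determined by listing the children of its $\ell+1$ members in breadth-first order. There are therefore at most $2^{b(\ell+1)}\le4^{b\ell}$ such sets. A given set of $a$ rows shares a given one with probability at most $(k\,\pi(\mu)^a)^\ell$, because the menus involved are independent. There are at most $N^a$ choices of rows, so the total probability is at most $N^ab^{-\ell}=1/N$. ∎

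**Lemma 6.** Suppose $d\ge1$ and $T$ has the property in Lemma 5. If an $m$-state filter $F$ output simulates $T$, then some codebook with at most $(a+1)nm$ tails covers all but at most $am$ rows. If $F$ is string single-output, the codebook commits to those rows.

*Proof.* Call a state of $F$ *busy* if at least $a$ rows reach it. For each busy state $q$, and each $s\in Y^d$ that can be traced from $q$, choose one such tracing. Choose a colour at each of its $d$ states after $q$. This gives a tail spelling $s$. Let $K$ be the set of all these tails.

By output simulation, a tail obtained from $q$ fits $\lambda_u$ for every row $u$ reaching $q$. Any $a$ of those rows therefore share the string it spells. Hence each busy state contributes at most $(a+1)n$ tails.

At most $am$ rows reach a state that is not busy. Let $u$ be any other row and let $s\in Y^d$. Since $us\in\mathcal L(F)$, the string $s$ can be traced from a state reached by $u$, and that state is busy. Its tail for $s$ fits $\lambda_u$, so $K$ covers $u$.

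If $F$ is string single-output, let $\chi(s')$ be its unique output on $us'$. The tails just used all take their colours from $\chi$, so $K$ commits to $u$. ∎

**Lemma 7.** If $\pi(\mu)<1$, then with high probability a $\mu$-random tree satisfies
$$\mathrm{sso}(T)=\Omega\big(N^{\alpha(t(\mu))}/n^2\big),\qquad\mathrm{smo}(T)=\Omega\big(N^{\alpha(t^*(\mu))}/n^2\big).$$

*Proof.* For the first bound, let $\theta=t(\mu)$ and read "serves" as "commits to". For the second, let $\theta=t^*(\mu)$ and read it as "covers". Use the split balanced for $\theta$, and put
$$R=b^j,\qquad m_0=\frac{N^{\alpha(\theta)}}{2(a+1)n^2\log_2(2bk)},\qquad M=(a+1)nm_0.$$
For large $n$, (1) gives $M\le(b\theta)^d/16$ and $am_0\le R/2$.

Fix a codebook with at most $M$ tails. By Lemma 4, it serves each row with probability at most $1/16$. The rows are independent, so it serves at least $R/2$ of them with probability at most $2^R16^{-R/2}=2^{-R}$. The number of such codebooks is at most
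$$\big((bk)^d+1\big)^M\le(2bk)^{nM}=2^{N^{\alpha(\theta)}/2}\le2^{R/2}.$$
With probability at least $1-2^{-R/2}-1/N$, none of them serves $R/2$ rows and the property in Lemma 5 holds. A simulator of the relevant class with at most $m_0$ states would then contradict Lemma 6. ∎

### 4.3 Deterministic filters and markers

Zhang and Shell [12] suggest running a nondeterministic filter by keeping a marker on every state currently reached. Say that a filter *uses $p$ markers* if no string of length at most $n$ reaches more than $p$ states. A tracing-deterministic filter uses one.

**Lemma 8.** If $\pi(\mu)<1$, there is $c>0$ such that, with high probability, every output simulator of a $\mu$-random tree that has $m$ states and uses $p$ markers satisfies $mp\ge cN/n$.

*Proof.* Suppose $mp<cN/n$, where $c\le1$. Keep one colour per state, and delete the transitions leaving states that no string of length less than $n$ reaches. The filter still output simulates the tree. It now has at most $p$ initial states, and at most $p$ successors for each state and observation.

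The number of such filters is at most $k^m(m+1)^{p(bm+1)}\le2^{c'mpn}$, where $c'$ depends only on $b$ and $k$. A fixed filter must produce a permitted colour at each of the $N$ leaves, which has probability at most $\pi(\mu)^N$. Summing over $m$ and $p$ bounds the failure probability by $N^22^{c'cN}\pi(\mu)^N$. For small enough $c$ this tends to zero. ∎

### 4.4 The typical sizes

**Theorem 1.** Suppose that $b\ge|\mathcal A|$, or that $b\ge2$ and $\mathcal A$ is the triangle or the family of singletons. Then almost all $\mathcal A$-trees satisfy
$$\mathrm{df}(T)=\Theta(N/\log N),\qquad\mathrm{sso}(T)\approx N^{\alpha(h)},\qquad\mathrm{smo}(T)\approx N^{\alpha(h^*)}.$$
The same estimates hold for the worst case over all $\mathcal A$-trees.

*Proof.* The uniform distribution has $\pi(\mu)<1$, because no colour lies in every menu. Combine Lemmas 2, 3, 7 and 8. ∎

Taking $b=2$ gives the table in the introduction. For the triangle, the theorem says that a committed filter cannot improve on the exponent obtained by discarding one colour altogether.

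The savings in states are paid for in markers, at an almost fixed rate.

**Corollary 1.** Let $b\ge2$. For almost all $\mathcal A$-trees and all integers $1\le p\le N^{1-\alpha(h)}$, the smallest string single-output simulator using $p$ markers has between $\Omega(N/(pn))$ and $O(N/p)$ states.

*Proof.* The lower bound is Lemma 8. For the upper bound, use $K=(Y\times H)^d$ from Lemma 3 with $d=\lfloor\log_bp\rfloor+1$. In the filter of Lemma 1, a string reaches at most $b^{d-1}\le p$ states. Moreover $b^j\le N/p$, and $(bh)^d\le bhN^{\alpha(h)}\le bhN/p$. ∎

## 5 Differences between the classes over small alphabets

When $b$ is small compared with $\mathcal A$, a committed filter can sometimes beat the exponent $\alpha(h)$. We now show that its worst-case exponent still exceeds $\alpha(h^*)$ whenever $h>h^*$. Define
$$h_b=\max_\mu t(\mu).$$
The maximum exists because $1/t(\mu)=\max_{H\ne\emptyset}\operatorname{hit}_\mu(H)^b/|H|$ is positive and continuous in $\mu$.

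**Lemma 9.** We have $h^*\le h_b\le\min\{h,\,2\lceil h^*\ln2b\rceil\}$. If $h>h^*$, then $h_b>h^*$.

*Proof.* The bounds $h^*\le h_b\le h$ follow from (2) and the existence of $\mu^*$.

Given $\mu$, draw $\lceil h^*\ln2b\rceil$ colours independently from a normalized optimal fractional hitting set. Each menu is missed with probability at most $1/(2b)$. Some resulting set $H$ therefore has $\operatorname{hit}_\mu(H)^b\ge(1-1/(2b))^b\ge1/2$. This proves the remaining upper bound.

Now suppose $h>h^*$. Obtain $\mu$ from $\mu^*$ by mixing in the uniform distribution with a small positive weight. It suffices to show $\operatorname{hit}_\mu(H)^b<|H|/h^*$ for each of the finitely many nonempty sets $H$.

- If $|H|>h^*$, this is immediate.
- If $|H|=h^*$, then $H$ misses a menu, so $\operatorname{hit}_\mu(H)<1$.
- If $|H|<h^*$, then $\operatorname{hit}_{\mu^*}(H)\le|H|/h^*<1$. As $b\ge2$, the strict inequality holds for $\mu^*$, and hence for all nearby $\mu$. ∎

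The next two lemmas show that $h_b$ also gives an upper bound, after multiplication by an absolute constant.

**Lemma 10.** There is a random set $G\subseteq C$, always of size at most $4h_b$, that misses each fixed menu with probability at most $1/(4b)$.

*Proof.* By the minimax theorem for finite zero-sum games, it suffices to find, for each distribution $\nu$ on menus, one set of that size which misses $\nu$-mass at most $1/(4b)$.

Since $t(\nu)\le h_b$, some nonempty $H$ satisfies $|H|\le h_b(1-\delta)^b$, where $\delta<1$ is the mass it misses. If $\delta>0$, the inequality $\ln(1/\delta)\ge1-\delta$ and Bernoulli's inequality give
$$\ln b\le\ln\frac1\delta+b\delta\le\Big(1+\frac{b\delta}{1-\delta}\Big)\ln\frac1\delta\le(1-\delta)^{-b}\ln\frac1\delta.$$
Thus $\delta\le b^{-|H|/h_b}$, which also holds when $\delta=0$.

Repeat this step with $\nu$ conditioned on the menus not yet hit. Stop when no mass remains, or when the chosen sets have total size at least $3h_b$. Each set has size at most $h_b$, so their union has size at most $4h_b$. It misses mass at most $b^{-3}\le1/(4b)$. ∎

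**Lemma 11.** Every $\mathcal A$-tree satisfies $\mathrm{sso}(T)=O(n^2N^{\alpha(16h_b)})$.

*Proof.* Use the split balanced for $16h_b$. Take independent copies $G_{i,r}$ of the set in Lemma 10, for $1\le i\le d$ and $r\ge1$. Put a tail in $K$ if there are positive integers $r_1,\dots,r_d$, with sum at most $2d$, such that its $i$th colour lies in $G_{i,r_i}$ for every $i$. Then
$$|K|\le b^d\binom{2d}{d}(4h_b)^d\le(16bh_b)^d.$$

Fix a labelling $\lambda$. For a string $s$ of length $i\ge1$, let $r(s)$ be the least $r$ for which $G_{i,r}$ meets $\lambda(s)$, and choose $\chi(s)$ in that intersection. Along a fixed path these indices $r_1,\dots,r_d$ are independent, and $\Pr[r_i>e]\le(4b)^{-e}$ for each integer $e\ge0$.

If the indices sum to more than $2d$, there are integers $0\le e_i<r_i$ with $\sum e_i=d$. This has probability at most
$$\binom{2d-1}{d}(4b)^{-d}\le\tfrac12b^{-d}.$$
There are $b^d$ paths, so $K$ commits to $\lambda$ with probability at least $1/2$.

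The union of $\lfloor\log_2N\rfloor+1$ independent copies of $K$ therefore commits to all rows with positive probability. Apply Lemma 1 and (1) to this union. ∎

**Theorem 2.** For every $b\ge2$, with maxima taken over all $\mathcal A$-trees of depth $n$,
$$\max\mathrm{df}(T)=\Theta(N/\log N),\qquad\max\mathrm{smo}(T)\approx N^{\alpha(h^*)},$$
$$\Omega\big(N^{\alpha(h_b)}/n^2\big)\le\max\mathrm{sso}(T)\le O\big(n^2N^{\alpha(\min\{h,\,16h_b\})}\big).$$
In particular, the ratio $\max\mathrm{sso}(T)/\max\mathrm{smo}(T)$ is $N^{\Omega(1)}$ if $h>h^*$, and is polylogarithmic in $N$ if $h=h^*$.

*Proof.* The upper bounds are Lemmas 3 and 11. For the first two lower bounds, apply Lemmas 8 and 7 to $\mu^*$. For the third, apply Lemma 7 to a distribution attaining $h_b$. That distribution has $\pi(\mu)<1$, because $\pi(\mu)^{-b}\ge h_b>1$ by (2). The last statement follows from Lemma 9 and the strict monotonicity of $\alpha$. ∎

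Some condition on $b$ is necessary in Theorem 1. Let the menus be all $r$-element subsets of $2r$ colours, so that $h=r+1$ and $h^*=2$. For fixed $b$ and large enough $r$, Lemma 9 gives $16h_b<h$. Every such tree then has a committed simulator with exponent strictly below $\alpha(h)$.

## 6 Summary and conclusion

On complete trees, committed nondeterminism saves a polynomial factor over determinism for almost every specification. A filter whose tracings may disagree can satisfy the menus at the fractional rate $h^*$ per step. When there are at least as many observations as menus, a committed filter almost always pays the integral rate $h$. For every fixed alphabet with at least two observations, the worst-case sizes of the two classes are polynomially separated exactly when $h>h^*$.

Two matters remain open. The nondeterministic estimates leave polylogarithmic gaps. Also, when $h_b<h$, Theorem 2 only brackets the worst-case exponent for string single-output filters, and we do not know its exact value.
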